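# Beyond Apple Tasting: A Classification of the Partial Monitoring Games Solved by Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thompson Sampling (TS) takes no account of the information an action provides. It nevertheless has near-optimal Bayesian regret in apple tasting, yet it can have linear regret in other partial monitoring games of the same minimax difficulty. We determine exactly which finite games it solves, allowing arbitrary side information. The answer depends on *traps*: pairs of outcome distributions which call for different actions but which neither action can tell apart. TS has $\tilde O(\sqrt T)$ Bayesian regret for all priors if and only if the game has no trap. In linear models, it does so for all log-concave priors if and only if no trap passes directly between the regions where its two actions are optimal. It does so for all log-concave priors of positive width if and only if no trap joins neighbouring regions, which for non-degenerate games is the condition for *any* policy to achieve $\sqrt T$ regret. When a condition fails, the worst-case regret is linear. We also classify all two-class games under the logistic model.

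**Keywords:** Partial Monitoring, Thompson Sampling, Apple Tasting, Information Ratio, Log-Concavity, Localisation

## 1 Introduction

A learner who labels items in sequence often discovers the truth after only some of its decisions. In apple tasting (Helmbold et al., 2000), one label reveals the class of the item and the other reveals nothing. Grant and Leslie (2021) studied TS for a logistic contextual version of this problem. They gave a Bayesian regret bound of order $\sqrt{dT\log T}$, assuming that the informative label is used frequently, and proposed Bayesian approaches to richer contextual games as a topic for further work.

A small change to the problem shows why the general case is delicate. Suppose a bank may approve a transaction, decline it, or pay a modest fee for a review, and only a review reveals whether it was fraudulent. In the minimax sense this game is as easy as apple tasting. But if the prior says that the fraud rate is either very low or very high, no posterior sample recommends a review, and TS never learns (Lattimore and Szepesvári, 2019b).

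This leaves open whether the fault lies with the game or the prior, and whether uniform or Gaussian priors are safe. We answer these questions for every finite game.

### 1.1 Contextual Partial Monitoring

A game has $N$ actions and $M\ge2$ outcomes. Action $a$ has a loss vector $\ell_a\in[0,1]^M$ and a signal matrix $S_a$. Column $m$ of $S_a$ is the distribution of the symbol observed when $a$ meets outcome $m$. An action is *silent* if these columns are all equal, and *revealing* if its symbol determines the outcome.

Let $\mathcal P$ be the simplex of outcome distributions. The regret function and the *cell* of action $a$ are
$$r_a(p)=\langle\ell_a,p\rangle-\min_b\langle\ell_b,p\rangle,\qquad \mathcal C_a=\{p\in\mathcal P:r_a(p)=0\}.$$
Interiors, written $\mathcal C_a^\circ$, are taken in the affine hull of $\mathcal P$.

The cells with non-empty interior cover $\mathcal P$, so TS never needs the other actions, and we delete them. Actions with equal loss vectors are merged into one, which plays a uniformly chosen member and reports its name and symbol. We work with this *reduced* game and assume $N\ge2$, since otherwise the regret is zero.

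A parameter $\theta^*\in\Theta$ is drawn from a prior $\pi_0$. In round $t$ a context $x_t$ is chosen by an arbitrary, possibly randomised, rule based on past contexts, actions and symbols. The outcome is drawn from $f(x_t,\theta^*)\in\mathcal P$, where $f$ is known. The learner chooses $A_t$ and observes only the symbol $Y_t$. Let $\mathcal H_{t-1}$ be the history up to and including $x_t$, and let $\pi_{t-1}$ be the corresponding posterior. The Bayesian regret of a policy $\varphi$ is
$$BR(T,\varphi)=\mathbb E\sum_{t=1}^T r_{A_t}(f(x_t,\theta^*)).$$
The policy $\varphi^{TS}$ draws $\theta_t\sim\pi_{t-1}$ and plays an action optimal for $f(x_t,\theta_t)$, breaking ties uniformly.

We single out two models, both with $\Theta\subset\mathbb R^d$ compact and convex.

- In a **linear** model, $f(x,\cdot)$ is affine for each $x$. This includes the game without contexts, where $\Theta=\mathcal P$.
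- In a **logistic** model, $f(x,\theta)_m\propto\exp z_m(x,\theta)$, where each $z_m$ is affine in $\theta$ and $|z_m|\le B$ for some $B\ge1$.

A distribution on $\mathcal P$ has **width** $h\in(0,1]$ if $\mathrm{Var}\langle u,p\rangle\ge h^2$ for every unit vector $u$ whose entries sum to zero. A prior has width $h$ if the law of $f(x,\theta^*)$ has width $h$ for every $x$. For example, suppose $f(x,\theta)$ mixes $k$ unknown distributions with weights $x$. Independent uniform priors on these distributions are log-concave and have width $(kM(M+1))^{-1/2}$.

### 1.2 Traps

Actions $a$ and $b$ are *neighbours* if $\mathcal C_a\cap\mathcal C_b$ has dimension $M-2$.

**Definition.** A **trap** for actions $a,b$ is a pair $p\in\mathcal C_a$, $q\in\mathcal C_b$ with
$$S_ap=S_aq,\qquad S_bp=S_bq,\qquad \langle\ell_a-\ell_b,q-p\rangle>0.$$
It is **direct** if, for every $\eta>0$, some segment in $\mathcal P$ with endpoints within $\eta$ of $p$ and $q$ has at least a fraction $1/2-\eta$ of its length in each of $\mathcal C_a^\circ$ and $\mathcal C_b^\circ$.

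Whether a pair of actions has a trap is decided by one linear program. The midpoint of a direct trap lies in both cells, so disjoint cells have no direct trap.

Let $a,b$ be neighbours, and let $z$ lie in the relative interior of their common facet. A small ball about $z$ lies in $\mathcal C_a\cup\mathcal C_b$ and meets no other cell. Any $v$ with $S_av=0$, $S_bv=0$ and $\langle\ell_a-\ell_b,v\rangle>0$ therefore gives a direct trap $(z-\epsilon v,z+\epsilon v)$. Consequently, neighbours with a trap also have a direct trap, and they have no trap exactly when
$$\ker S_a\cap\ker S_b\ \perp\ \ell_a-\ell_b. \tag{1}$$
Condition (1) for all neighbours is *local observability*, which characterises $\Theta(\sqrt T)$ minimax regret for the reduced game (Bartók et al., 2014; Lattimore and Szepesvári, 2019a). The reduction preserves local observability when the original game has no degenerate actions, meaning no non-empty cells with empty interior.

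Apple tasting has no trap, because one of its two actions is revealing. The other cases all occur in classification with review. Take $M\ge3$ classes, a silent action with zero-one loss for each class, and a revealing action of constant loss $c\in(0,1-1/M)$.

- If $c<1/2$, there are traps. None is direct, since the silent cells are disjoint.
- If $c=1/2$, each edge of $\mathcal P$ is a direct trap, but no two silent actions are neighbours.
- If $c>1/2$, there are traps between neighbours.

### 1.3 Related Literature

Known policies for general games are built around the feedback structure. Examples are CBP-SIDE (Bartók and Szepesvári, 2012), information-directed sampling (Kirschner et al., 2023), and recent methods for general function classes (Balagopalan et al., 2026). Lattimore and Szepesvári (2019b) exhibit the failure of TS described above, and repair it by moving probability between neighbouring actions. We study the unmodified policy.

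The closest positive results are due to Tsuchiya et al. (2020) and Neu et al. (2022). The former obtain logarithmic regret for a linearised model without contexts under *strong* local observability, which imposes (1) on all pairs of actions. The latter obtain $\tilde O(\sqrt{NdT})$ Bayesian regret for contextual bandits, and their method also covers apple tasting. Both settings exclude traps altogether. Our analysis of trap-free games adapts the decoupling arguments of Russo and Van Roy (2016) and Neu et al. (2022). Games with traps need different methods.

Slivkins et al. (2025) characterise the success of the greedy policy in structured bandits through decoy models, which are similar in spirit to traps. We know of no earlier necessary and sufficient condition for TS to have $\sqrt T$ regret in partial monitoring.

### 1.4 Motivations and Contributions

The minimax classification says when a good policy exists. A user of TS needs to know whether this particular policy is good with the prior at hand. Our contributions are as follows.

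- We give necessary and sufficient conditions for TS to have $\tilde O(\sqrt T)$ Bayesian regret over three classes of priors. In each class the only alternative is linear regret.
- We show that, in linear models, TS solves every non-degenerate locally observable game under any log-concave prior of positive width, even with adaptive contexts.
- We extend the logistic guarantee of Grant and Leslie (2021) to every two-class game for which such a guarantee is possible. We also show that the extension fails with three classes.

Section 2 gives the classification and Section 3 treats logistic models. The longer proofs are in the appendices.

## 2 Bayesian Regret of Thompson Sampling

Throughout, $G$ denotes a positive constant that depends only on the game and may change from line to line.

**Theorem 1.** *The following hold for all $T\ge2$ and all context rules.*

*(i) If the game has no trap, then for every $f$ and every prior,*
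$$BR(T,\varphi^{TS})\le G\sqrt{T\,I(\theta^*;\mathcal H_T)},$$
*where $I$ denotes mutual information. This is at most $G\sqrt{dT\log T}$ in a linear model and $G\sqrt{dT\log(BT)}$ in a logistic model.*

*(ii) If the game has no direct trap, then for every linear model and every log-concave prior,*
$$BR(T,\varphi^{TS})\le G\sqrt{dT\log T}.$$

*(iii) If the game has no trap between neighbours, then for every linear model and every log-concave prior of width $h>0$,*
$$BR(T,\varphi^{TS})\le G\,h^{-1}d^{3/2}\sqrt T\,\log^5(T/h).$$

*Conversely, if the game violates the hypothesis of any part, there is a linear instance, with deterministic contexts and a prior of the kind in that part, for which $BR(T,\varphi^{TS})\ge T/G$ for all $T$.*

Table 1 shows the resulting four classes. The rate $T^{2/3}$ of the minimax classification never appears.

| Game | All priors | Log-concave | Log-concave, fixed small width |
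|---|---|---|---|
| No trap | $\sqrt T$ | $\sqrt T$ | $\sqrt T$ |
| Traps, none direct | $T$ | $\sqrt T$ | $\sqrt T$ |
| Direct traps, none between neighbours | $T$ | $T$ | $\sqrt T$ |
| A trap between neighbours | $T$ | $T$ | $T$ |

*Table 1: Worst-case Bayesian regret of TS in linear models, up to logarithmic factors.*

A standard testing argument shows that no policy improves on $\sqrt{dT}$ in (i) or (ii) when $T\ge d$. Take neighbours $a,b$, a point $z$ as in Section 1.2, and a direction $v$ crossing their facet. Let $\theta^*$ be uniform on $[-1,1]^d$, and use the distribution $z+\epsilon\theta^*_jv$ in the $j$th block of $\lfloor T/d\rfloor$ rounds. For $\epsilon=\sqrt{d/T}/G$, changing the sign of $\theta_j^*$ changes the law of all outcomes by at most $1/2$ in total variation. The regrets of any action under the two signs sum to at least $\epsilon|\theta_j^*|/G$. Every policy thus has regret at least $\sqrt{dT}/G$.

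For the last column of the table, the $\sqrt T$ entries are upper bounds. We do not claim that the dependence on $d$ and $h$ in (iii) is optimal.

### 2.1 Preliminaries

For a distribution $\mu$ on $\mathcal P$ with mean $\bar p$, define
$$V_a(\mu)=\mathbb E_\mu\|S_a(p-\bar p)\|^2,\qquad J(\mu)=\sum_a\mu(\mathcal C_a)V_a(\mu),\qquad R(\mu)=\sum_a\mu(\mathcal C_a)\,\mathbb E_\mu r_a.$$

Let $\mu_t$ be the law of $f(x_t,\theta^*)$ given $\mathcal H_{t-1}$. Conditionally on $\mathcal H_{t-1}$, let $\Delta_t$ be the expected regret in round $t$, and let $I_t$ be the mutual information between $\theta^*$ and $(A_t,Y_t)$. TS plays $a$ with probability between $\mu_t(\mathcal C_a)/N$ and $\mu_t(\mathcal C_a)$, conditionally independently of $\theta^*$. With Pinsker's inequality, this gives
$$\Delta_t\le R(\mu_t),\qquad J(\mu_t)\le2N I_t. \tag{2}$$

For independent $p,q\sim\mu$, put
$$R_{ab}(\mu)=\mathbb E\big[\mathbb I\{p\in\mathcal C_a,\,q\in\mathcal C_b\}\langle\ell_a-\ell_b,q-p\rangle\big].$$
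On the indicated event the inner product equals $r_a(q)+r_b(p)$. Hence
$$\mu(\mathcal C_a)\,\mathbb E_\mu r_a\le\sum_bR_{ab}(\mu). \tag{3}$$

The total information is bounded by the shrinking argument of Blum and Kalai (1999).

**Lemma 1.** *For every prior, $\mathbb E\sum_{t\le T}I_t=I(\theta^*;\mathcal H_T)$. This is at most $1+d\log(1+T)$ in a linear model and $1+d\log(1+4BT)$ in a logistic model.*

*Proof.* The equality is the chain rule. Let $P_\theta$ be the law of the history under $\theta$, and let $Q$ be its average under the uniform distribution on $\Theta$. The information is at most $\sup_\theta KL(P_\theta\|Q)$.

The set $(1-\zeta)\theta+\zeta\Theta$ has uniform measure at least $\zeta^d$. On it, the likelihood is at least $(1-\zeta)^T$ times that of $\theta$ in a linear model, and at least $e^{-4B\zeta T}$ times that of $\theta$ in a logistic model. Take $\zeta=1/(1+T)$ and $\zeta=1/(1+4BT)$ respectively. $\square$

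We use the following published results, together with the closure of log-concavity under products and affine images.

- **(F1)** (Hoffman, 1952.) The distance from a point to a fixed non-empty polyhedron is at most a constant times the largest violation of its defining constraints.
- **(F2)** (Fradelizi and Guédon, 2004, after Lovász and Simonovits, 1993.) Let $f_1,f_2$ be bounded and upper semicontinuous on a compact convex set. Among log-concave probability measures on that set with $\int f_1\ge0$, if there are any, the maximum of $\int f_2$ is attained by one supported on a point or a segment.
- **(F3)** (Lovász and Vempala, 2007, Section 5.) A real log-concave variable with standard deviation $s>0$ has density at most $1/s$. It deviates from its mean by more than $us$ with probability at most $e^{1-u}$. A log-concave density on $\mathbb R^n$ with identity covariance is at least $c_n>0$ times its supremum within distance $1/9$ of its mean.
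- **(F4)** (Bagnoli and Bergstrom, 2005.) A log-concave density $\phi$ on $\mathbb R$ has a non-decreasing hazard rate $\phi(t)/\int_t^\infty\phi$.

### 2.2 Proof of Theorem 1: Upper Bounds

Each part rests on an inequality between $R$ and $J$.

**Proposition 1.** *If $a,b$ have no trap, then $R_{ab}(\mu)\le G\sqrt{J(\mu)}$ for every $\mu$.*

*Proof.* On the polytope $\mathcal C_a\times\mathcal C_b$, the linear function $\langle\ell_a-\ell_b,q-p\rangle$ vanishes wherever $S_a(q-p)$ and $S_b(q-p)$ both vanish. By (F1), or by compactness if there is no such point,
$$\langle\ell_a-\ell_b,q-p\rangle\le G\big(\|S_a(q-p)\|+\|S_b(q-p)\|\big)$$
on this polytope. By Cauchy–Schwarz,
$$\mathbb E\big[\mathbb I\{p\in\mathcal C_a\}\|S_a(q-p)\|\big]\le\sqrt{2\mu(\mathcal C_a)V_a(\mu)},$$
and the same bound holds for $b$. $\square$

When $a,b$ have a trap, the information must come from other actions. A log-concave posterior that charges both cells also charges the cells between them, and the next result shows when this is enough. Its proof, in Appendix A, reduces the problem to measures on a line.

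**Proposition 2.** *If the game has no direct trap, then $R(\mu)\le G\sqrt{J(\mu)}$ for every log-concave $\mu$.*

In a linear model each likelihood factor is a non-negative affine function of $\theta$. A log-concave prior therefore makes every $\pi_t$ and $\mu_t$ log-concave. Under the hypotheses of (i) or (ii), the two propositions and (2)–(3) give $\Delta_t\le G\sqrt{I_t}$. Cauchy–Schwarz and Lemma 1 then prove both parts.

Near a direct trap the ratio $R^2/J$ is unbounded, so part (iii) cannot be proved this way. However, only a thin posterior can avoid the informative cells around such a trap. The next two propositions quantify this and show that thinness develops slowly. They are proved in Appendices B and C.

**Proposition 3.** *Suppose there is no trap between neighbours. For every log-concave $\mu$ of width $h$ and every $\delta\in(0,1/2]$,*
$$R(\mu)\le G\,h^{-1}\log^3\!\Big(\frac2{\delta h}\Big)J(\mu)+G\delta.$$

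**Proposition 4.** *In a linear model with a log-concave prior that is not a point mass, let $\sigma_t$ be the largest number with $\mathrm{Cov}(\pi_t)\succeq\sigma_t^2\,\mathrm{Cov}(\pi_0)$. For every policy and every $\sigma>0$,*
$$\mathbb P\Big(\min_{t\le T}\sigma_t\le\sigma\Big)\le64\sigma\big(d+\sqrt{dT}\big).$$

To prove (iii) we may assume $d\le T$. By Proposition 4, rounds with $\sigma_{t-1}<1/T$ contribute at most $128\sqrt{dT}$ to the regret.

Set $Z_0=0$ and $Z_t=\min\{T,\max_{s<t}\sigma_s^{-1}\}$. In every other round, $\mu_t$ has width $h/Z_t$. Proposition 3 with $\delta=1/T$ then gives
$$\Delta_t\le Gh^{-1}\log^3(T/h)\,Z_tI_t+G/T.$$

The sequence $Z_t$ is non-decreasing, and $Z_t$ is determined by $\mathcal H_{t-1}$. Applying Lemma 1 with prior $\pi_{s-1}$ for each $s$,
$$\mathbb E\sum_tZ_tI_t=\sum_s\mathbb E\Big[(Z_s-Z_{s-1})\sum_{t\ge s}I_t\Big]\le\big(1+d\log(1+T)\big)\,\mathbb EZ_T.$$
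Integrating the tail in Proposition 4 gives $\mathbb EZ_T\le1+128\sqrt{dT}\log T$, which proves (iii).

### 2.3 Proof of Theorem 1: Converse

**Parts (i) and (ii).** Let $(p,q)$ be a trap for $a,b$, direct in case (ii), and put $g=\langle\ell_a-\ell_b,q-p\rangle$. Fix a small $\eta>0$ and set $\eta_t=\eta2^{-t}$.

Choose segments $[p_t,q_t]$ with endpoints within $\eta_t$ of $p$ and $q$. In case (i), take $p_t\in\mathcal C_a^\circ$ and $q_t\in\mathcal C_b^\circ$. In case (ii), take the segments supplied by the definition of a direct trap. Let $f(x_t,\cdot)$ map $[-1,1]$ affinely onto $[p_t,q_t]$. The prior is uniform on $\{-1,1\}$ in case (i), and uniform on $[-1,1]$ in case (ii).

The sample $\theta_t$ has marginal law $\pi_0$. Thus each of $a,b$ is played in round $t$ with probability at least $1/2-\eta_t$, and the probability that any other action is ever played is at most $2\eta$.

Consider a second process, with the same decision rule, whose symbols are drawn from $S_{A_t}p$. Extend the rule arbitrarily to impossible histories. The actions of this process are independent of $\theta^*$. When $a$ or $b$ is played in round $t$, the symbol laws of the two processes differ by at most $G\eta_t$ in total variation. They can therefore be coupled to agree forever with probability at least $1-G\eta$.

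Since $r_a+r_b\ge|\langle\ell_a-\ell_b,\cdot\rangle|$, it follows that
$$\mathbb E\Delta_t\ge\tfrac12\,\mathbb E\big|\langle\ell_a-\ell_b,f(x_t,\theta^*)\rangle\big|-G\eta\ge g/8-G\eta.$$
For small $\eta$ this is at least $g/16$ in every round.

**Part (iii).** Let neighbours $a,b$ violate (1), and take $z$ and $v$ as in Section 1.2. Use a single context with outcome distribution $z+\epsilon Uv+W$. Here $U$ is uniform on $[-1,1]$, and $W$ is independent and uniform on a small centred ball parallel to the common facet.

This prior is log-concave and has positive width. If $\epsilon$ and the ball are small, TS plays only $a$ and $b$. Their symbols do not depend on $U$, so $A_t$ is independent of $U$. Every round then has expected regret $\epsilon\langle\ell_a-\ell_b,v\rangle/4$. $\square$

## 3 Logistic Models

Part (i) of Theorem 1 already covers logistic models. In particular, it gives the bound of Grant and Leslie (2021) without their assumption on the frequency of informative actions. With two classes and a log-concave prior, such as their truncated Gaussian, much more is true.

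**Theorem 2.** *Let $M=2$, with deterministic feedback before the reduction. If no two neighbours are both silent, then for every logistic model, log-concave prior and context rule,*
$$BR(T,\varphi^{TS})\le G\sqrt{B\,dT\log(BT)}.$$
*Otherwise, TS has linear regret in some such instance.*

*Proof.* If two neighbours are silent, let the logit be uniform on a short interval around their common boundary. TS then plays only these two actions and never learns.

Now suppose no two neighbours are silent. Each likelihood factor is either constant or proportional to a logistic function of an affine function of $\theta$. Hence the logit $z_2-z_1$ has a log-concave posterior on $[-2B,2B]$. By (2), (3) and Lemma 1, it suffices to show $R_{ab}(\mu_t)\le G\sqrt{BJ(\mu_t)}$ for every pair. Proposition 1 covers pairs without a trap.

If $a,b$ have a trap, both are silent, because with two outcomes a non-silent signal matrix is injective. Some non-silent cell $\mathcal C_c$ therefore lies strictly between their cells. Put $m=\min\{\mu_t(\mathcal C_a),\mu_t(\mathcal C_b)\}$, which we may assume is positive.

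The density of the logit reaches $m/(4B)$ on both outer cells, so it is at least this large between them. Thus $\mu_t(\mathcal C_c)\ge m/(GB)$. Also $V_c(\mu_t)\ge m/G$, since two masses of at least $m$ are separated by a fixed gap. Hence $R_{ab}(\mu_t)\le2m\le G\sqrt{BJ(\mu_t)}$. $\square$

So a truncated Gaussian prior makes TS safe in the bank example of Section 1. With three classes, the data themselves can turn such a prior into a trap.

**Example.** Take outcomes $0,1,2$. Two actions predict classes $1$ and $2$ under zero-one loss, and report only whether the outcome was $0$. A third action is revealing and has loss $1/3$. The first two cells are disjoint, so the game has no direct trap.

Let $f(\theta)\propto(1,e^\theta,e^{-\theta})$, with a standard Gaussian prior truncated to $[-2,2]$. The revealing action is optimal when $|\theta|\le\theta_0=\log(1+\sqrt3)$.

Until that action is played, the symbols are independent Bernoulli variables with mean $1/(1+2\cosh\theta^*)$. Let $w_t<1$ be the posterior mass of $[-\theta_0,\theta_0]$ given $t-1$ such symbols. If $|\theta^*|>\theta_0$, then $w_t$ decays exponentially almost surely, so $\prod_t(1-w_t)>0$.

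With positive probability, therefore, $|\theta^*|>\theta_0$ and TS never uses the revealing action. On this event the posterior stays symmetric, and each prediction is suboptimal with probability $1/2$, at a regret of at least $1/3$. The Bayesian regret is linear.

## 4 Conclusion

The success of TS in partial monitoring is determined by the position of the traps in the game. Arbitrary priors can realise any trap, and in linear models log-concave priors can realise only direct ones. Positive width removes the remaining failures in every non-degenerate locally observable game.

Our constants depend on the game, and the proofs allow them to be exponential in its size in parts (ii) and (iii). Finding their true order is open, as is the correct dependence on $d$ and $h$ in part (iii). The example of Section 3 shows that multi-class logistic models with Gaussian priors need a classification of their own.

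## Appendix A Proof of Proposition 2

The cell $\mathcal C_a$ is defined by the non-negativity of the linear functionals $p_m$ and $\langle\ell_c-\ell_a,p\rangle$, $c\ne a$. Its interior is the set where all of them are positive. Call a line *generic* if none of these functionals, for any $a$, vanishes identically on it.

**Step 1: nearly direct crossings are observable.** We claim that there are $\eta\in(0,1)$ and $H<\infty$ with the following property. If $a\ne b$, and $z-tv\in\mathcal C_a^\circ$ and $z+tv\in\mathcal C_b^\circ$ for all $t\in[\eta,1]$, then
$$0<\langle\ell_a-\ell_b,v\rangle\le H\big(\|S_av\|+\|S_bv\|\big). \tag{4}$$

Positivity is immediate. Suppose the upper bound fails for every choice of $\eta$ and $H$. Then for some fixed $a,b$ there are such pairs $(z_n,v_n)$, with parameters $\eta_n\to0$, satisfying $\|Sv_n\|=o(g_n)$. Here $S$ stacks $S_a$ and $S_b$, and $g_n=\langle\ell_a-\ell_b,v_n\rangle$. We rescale these pairs to construct a direct trap.

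The set $F=\mathcal C_a\cap\mathcal C_b$ contains every limit point of $z_n$, so it is non-empty. It is the intersection of either cell with the hyperplane $\langle\ell_a-\ell_b,\cdot\rangle=0$. This functional changes sign on $[z_n-v_n,z_n+v_n]$, so its absolute value is at most $2g_n$ at the endpoints. By (F1), both endpoints are within $O(g_n)$ of $F$.

Let $z^\circ$ be in the relative interior of $F$, and let $E$ be the linear space parallel to $F$. We can write
$$z_n=z^\circ+e_n+y_n,\qquad v_n=e_n'+u_n,\qquad e_n,e_n'\in E,\qquad y_n,u_n=O(g_n).$$
Since $Se_n'=O(g_n)$, the component of $e_n'$ orthogonal to $E\cap\ker S$ is $O(g_n)$. Moving this component into $u_n$, we may assume $Su_n=Sv_n$.

For a small fixed $\epsilon>0$, put
$$z_n'=z^\circ+\epsilon y_n/g_n,\qquad v_n'=\epsilon u_n/g_n.$$
Let $\psi$ be a defining functional of either cell. If $\psi(z^\circ)>0$, then for small $\epsilon$ it is positive on all the segments $[z_n'-v_n',z_n'+v_n']$. If $\psi(z^\circ)=0$, then $\psi$ vanishes on $F$ and on $E$, so
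$$\psi(z_n'+tv_n')=(\epsilon/g_n)\,\psi(z_n+tv_n).$$

Thus $z_n'-tv_n'\in\mathcal C_a^\circ$ and $z_n'+tv_n'\in\mathcal C_b^\circ$ for $t\in[\eta_n,1]$. Moreover, $\langle\ell_a-\ell_b,v_n'\rangle=\epsilon$ and $Sv_n'\to0$. Any limit point of these segments is a direct trap, which is a contradiction.

**Step 2: measures on a line.** We show that every log-concave $\nu$ supported on a segment in $\mathcal P$ satisfies
$$\nu(\mathcal C_a)\,\mathbb E_\nu r_a\le G_0\sqrt{J(\nu)}\quad\text{for all }a, \tag{5}$$
where $G_0$ depends only on the game. The left side is zero for point masses.

First let $\nu$ have a density $\phi$ on a generic line with unit direction $v$. Each cell $\mathcal C_c$ meets the line in an interval, whose length we call $l_c$. The interior of this interval lies in $\mathcal C_c^\circ$. Write $\nu_c=\nu(\mathcal C_c)$, and fix $a\ne b$ with $\nu_a\nu_b>0$. Since $R_{ab}=R_{ba}$, we may assume that $l_a\le l_b$, and orient the line so that $a$ precedes $b$.

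Let $\rho=\eta/(2N)$. At most $N-2$ intervals lie between those of $a$ and $b$. Hence for some $j\in\{0,\dots,N-1\}$, none of them has length in $[\rho^{j+1}l_a,\rho^jl_a)$. Put $\lambda=\rho^jl_a$, and call a cell *long* if its interval has length at least $\lambda$. Both $a$ and $b$ are long.

Between $a$ and $b$, consecutive long cells are separated by a gap of length at most $N\rho\lambda=\eta\lambda/2$. So (4) applies to each consecutive pair, with $z$ the midpoint of the gap and with vector $\lambda v/2$. Summing along the chain, we find a long cell $c$, possibly $a$ or $b$, such that
$$|\langle\ell_a-\ell_b,v\rangle|\le2NH\|S_cv\|.$$

This cell satisfies $\nu_c\ge\rho^N\nu_a\nu_b$. That is clear if $c\in\{a,b\}$. Otherwise, $\phi$ reaches $\nu_a/l_a$ somewhere in the interval of $a$, and so does the hazard rate. By (F4), $\phi\ge\nu_a\nu_b/l_a$ throughout the interval of $c$, and this interval has length at least $\rho^Nl_a$.

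Cauchy–Schwarz now gives
$$R_{ab}(\nu)\le2NH\sqrt{2\nu_a\nu_bV_c(\nu)}\le G\sqrt{\nu_cV_c(\nu)}.$$
With (3), this proves (5) on generic lines.

For any other line, fix $a$ and choose $o\in\mathcal C_a^\circ$ at which no defining functional of any cell vanishes. Let $\nu^\epsilon$ be the image of $\nu$ under $p\mapsto(1-\epsilon)p+\epsilon o$. For small $\epsilon>0$ it lies on a generic line. Convexity gives $\nu^\epsilon(\mathcal C_a)\ge\nu(\mathcal C_a)$. Since cells are closed, $\limsup_{\epsilon\to0}\nu^\epsilon(\mathcal C_c)\le\nu(\mathcal C_c)$ for every $c$. Letting $\epsilon\to0$ proves (5) in general.

**Step 3: localisation.** Let $\mu$ be log-concave with mean $\bar p$. Fix $a$ and put $w=\mu(\mathcal C_a)$. For numbers $\lambda_c>0$ and continuous functions $\chi_c\ge\mathbb I_{\mathcal C_c}$, define
$$\Psi(p)=\frac12\sum_c\Big(\lambda_c\chi_c(p)+\lambda_c^{-1}\|S_c(p-\bar p)\|^2\Big).$$
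For every $\nu$, we have $\sqrt{J(\nu)}\le\sum_c\sqrt{\nu(\mathcal C_c)V_c(\nu)}\le\mathbb E_\nu\Psi$.

By (5), every log-concave $\nu$ on a segment with $\nu(\mathcal C_a)\ge w$ satisfies $\mathbb E_\nu[wr_a-G_0\Psi]\le0$. Applying (F2) with $f_1=\mathbb I_{\mathcal C_a}-w$ and $f_2=wr_a-G_0\Psi$ shows that $\mu$ satisfies the same inequality.

Let $\chi_c$ decrease to $\mathbb I_{\mathcal C_c}$, and then optimise each $\lambda_c$. We obtain
$$\mu(\mathcal C_a)\,\mathbb E_\mu r_a\le G_0\sum_c\sqrt{\mu(\mathcal C_c)V_c(\mu)}\le G_0\sqrt{NJ(\mu)}.$$
Summing over $a$ completes the proof. $\square$

## Appendix B Proof of Proposition 3

This appendix and the next use the following elementary bound.

**Lemma 2.** *If $X,Y$ are independent with log-concave density $\phi$ on $\mathbb R^n$, and $t\in[0,1)$, then $(1-t)X+tY$ has density at most $(1-t)^{-2n}\phi$.*

*Proof.* Take $\phi$ upper semicontinuous, with a mode $m$. The density at $z$ is $(1-t)^{-n}\int\phi(x)\phi(y)\,dy$, where $x=(z-ty)/(1-t)$. By log-concavity,
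$$\phi(x)\phi(y)\le\phi(z)\,\phi(x)^t\phi(y)^{1-t}\le\phi(z)\,\phi\big(tm+(1-t)y\big).$$
The last factor integrates to $(1-t)^{-n}$. $\square$

**Step 1: a random segment.** Let $p,p'\sim\mu$ be independent, and put $q=(p'+\bar p)/2$ and $z_t=(1-t)p+tq$. Let $\alpha(p)$ and $\alpha(q)$ be the optimal actions at $p$ and $q$, which are almost surely unique. Define
$$g=\langle\ell_{\alpha(p)}-\ell_{\alpha(q)},q-p\rangle\in[0,2].$$

Since $\mathbb Eq=\bar p$, we have $R(\mu)=\mathbb E\langle\ell_{\alpha(p)},q-p\rangle$. The function $L=\min_a\langle\ell_a,\cdot\rangle$ is concave, so
$$\mathbb E\langle\ell_{\alpha(q)},q-p\rangle\le\mathbb EL(q)-L(\bar p)\le0.$$
Hence $R(\mu)\le\mathbb Eg$.

Almost surely, the segment $[p,q]$ avoids all intersections of cells that have dimension at most $M-3$. It therefore passes through a chain of neighbouring cells. Summing the loss differences along this chain and using (1), we find a cell $c^*$, traversed with positive length, such that
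$$g\le G\|S_{c^*}(q-p)\|.$$

**Step 2: cells near the segment have mass.** Fix $u$ with entries summing to zero and $\|u\|\le h/9$. By (F3), the density $\phi$ of $\mu$ satisfies $\phi(\bar p+u)\ge\sup\phi/G$. Log-concavity then gives
$$\phi\big((y+\bar p+u)/2\big)\ge\phi(y)/G\quad\text{for all }y.$$
Thus $q+u/2$ has density at most $G\phi$. By Lemma 2, applied with weight $\min\{t,1-t\}$, the variable $z_t+tu/2$ also has density at most $G\phi$, for every $t\in(0,1]$.

Each cell is a convex body. It therefore fills at least a fraction $1/G$ of any ball of radius $\rho\le1$ whose centre is within $\rho/2$ of it. By (F1), $\mathrm{dist}(z,\mathcal C_c)\le Gr_c(z)$ on $\mathcal P$. Now average over $u$, uniform on its ball, so that $z_t+tu/2$ is uniform on a ball of radius $th/18$ about $z_t$. We obtain a constant $\kappa\in(0,1)$, depending only on the game, such that
$$\mathbb P\big(r_c(z_t)\le\kappa th\big)\le G\mu(\mathcal C_c)\quad\text{for all }c\text{ and }t\in(0,1]. \tag{6}$$

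**Step 3: integration along the segment.** Put $\Lambda=\log(2/(\delta h))$. By (F3), the following both hold outside an event of probability at most $G\delta$:

- $p$ is at distance at least $2\delta h$ from every hyperplane on which two actions tie;
- $\|S_c(q-p)\|\le2\Lambda\sqrt{V_c(\mu)}$ for every $c$.

Let $E_c$ be the event that both hold and $c^*=c$. On $E_c$, we have $g\le g_c:=G_1\Lambda\sqrt{V_c(\mu)}$ for a constant $G_1$. Cells with $V_c(\mu)=0$ contribute nothing. For the others $V_c(\mu)\ge h^2/G$, so we may choose $G_1$ large enough that $g_c\ge h$.

On $E_c$, let $s$ be the last time in $[0,1]$ with $z_s\in\mathcal C_c$. The first condition above gives $s\ge\delta h$. The slopes of the concave function $t\mapsto L(z_t)$ lie in an interval of length $g$, and this interval contains $\langle\ell_c,q-p\rangle$. Therefore $t\mapsto r_c(z_t)$ is $g_c$-Lipschitz, and it vanishes at $s$.

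Set $\gamma=\kappa h/(2g_c)\le1/2$. For $t\in[(1-\gamma)s,s]$,
$$r_c(z_t)\le g_c\gamma s=\kappa hs/2\le\kappa th.$$
Integrating (6) against $dt/t$ gives
$$\gamma\,\mathbb P(E_c)\le\int_{\delta h/2}^1\mathbb P\big(r_c(z_t)\le\kappa th\big)\frac{dt}t\le G\Lambda\,\mu(\mathcal C_c).$$

Consequently,
$$\mathbb E[g\,\mathbb I_{E_c}]\le g_c\,\mathbb P(E_c)\le Gh^{-1}\Lambda^3\mu(\mathcal C_c)V_c(\mu).$$
Summing over $c$ and adding $G\delta$ for the exceptional event completes the proof. $\square$

## Appendix C Proof of Proposition 4

Replace $\Theta$ by the support of $\pi_0$ and work in its affine hull, which can only decrease $d$. Let $\phi$ be the prior density. Put $\zeta=16\sigma$. We may assume $\zeta\le1/2$, since the claim is otherwise trivial.

Draw $U\sim\pi_0$ independently of everything else, and let $\theta'=(1-\zeta)\theta^*+\zeta U$. We show that the history can hardly distinguish $\theta'$ from $\theta^*$, whereas a thin posterior would distinguish them.

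**Step 1: the perturbation is hard to detect.** By Lemma 2, the law of $\theta'$ is within $1-(1-\zeta)^{2d}\le2d\zeta$ of $\pi_0$ in total variation.

Let $D=\max\{\epsilon\in[0,1]:\theta^*\in(1-\epsilon)\Theta+\epsilon U\}$. By log-concavity and then Cauchy–Schwarz,
$$\mathbb P(D\ge\epsilon)\ge(1-\epsilon)^d\int\phi^{1-\epsilon}\int\phi^{1+\epsilon}\ge1-d\epsilon.$$
Integrating this tail gives $\mathbb ED^{-1/2}\le2\sqrt d$.

For any context and action, let $s$, $s'$ and $s^U$ be the symbol distributions under $\theta^*$, $\theta'$ and $U$. Symbol probabilities are non-negative and affine on $\Theta$. Hence $s\ge Ds^U$ and $s'=(1-\zeta)s+\zeta s^U$, so
$$KL(s\|s')\le\sum_y\frac{(s_y-s'_y)^2}{s'_y}\le2\zeta^2\sum_y\frac{(s_y-s^U_y)^2}{s_y}\le\frac{2\zeta^2}D.$$

By the chain rule and Pinsker's inequality, the laws of the history under $\theta^*$ and $\theta'$ differ by at most $\zeta\sqrt{T/D}$ in total variation. Let $\mathcal H_T$ be generated under $\theta^*$. Combining the two bounds, the laws of $(\theta^*,\mathcal H_T)$ and $(\theta',\mathcal H_T)$ differ in total variation by at most
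$$2\zeta\big(d+\sqrt{dT}\big). \tag{7}$$

**Step 2: a thin posterior detects it.** Let $\tau$ be the first $t$ with $\sigma_t\le\sigma$. On $\{\tau\le T\}$, let $m$ be the mean of $\pi_\tau$. Choose $v$, as a function of the history, so that $\langle v,\cdot\rangle$ has variance $1$ under $\pi_0$ and variance at most $\sigma^2$ under $\pi_\tau$.

Chebyshev's inequality gives
$$\mathbb P\big(\tau\le T,\ |\langle v,\theta^*-m\rangle|\le2\sigma\big)\ge\tfrac34\,\mathbb P(\tau\le T).$$

Given $\theta^*$ and the history, $\langle v,U\rangle$ has density at most $1$ by (F3). Hence
$$\mathbb P\big(\tau\le T,\ |\langle v,\theta'-m\rangle|\le2\sigma\big)\le\frac{4\sigma}\zeta\,\mathbb P(\tau\le T)=\tfrac14\,\mathbb P(\tau\le T).$$

These two probabilities differ by at most (7). Therefore
$$\mathbb P(\tau\le T)\le4\zeta\big(d+\sqrt{dT}\big)=64\sigma\big(d+\sqrt{dT}\big).\qquad\square$$
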